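# A Maximum Principle for the Spectrally Truncated Graph Allen–Cahn Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract** Spectral truncation makes the graph Allen–Cahn scheme cheap, but it destroys the pointwise maximum principle. We ask what is left of that principle, and how the admissible stepsize depends on the number $m$ of eigenvectors that are kept.

On cycles and paths, the truncated scheme turns out to obey an exact maximum principle in a different norm, the operator norm of the Toeplitz matrix of Fourier coefficients. The same holds for the one-dimensional Fourier–Galerkin method, with no relation between the cutoff and the diffusion coefficient. We deduce that on cycles the threshold between convergence and blow-up has order $(\log m)^{-2}$, and we prove that without fidelity every steady state is bounded by $\sqrt2$. On periodic grids of dimension $d\ge2$ the threshold has order $m^{-(d-1)/d}$, up to a logarithmic factor when $d=2$.

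## 1 Introduction

This paper brings together two subjects: diffuse interface methods on graphs, and finite Toeplitz matrices. We first recall the algorithm, and then explain the connection.

Bertozzi and Flenner [3] classify the vertices of a weighted graph by minimizing a Ginzburg–Landau energy with the double-well potential $W(t)=\frac14(t^2-1)^2$. Let the graph have $N$ vertices, and let its unnormalized Laplacian $L$ have eigenvalues $\lambda_1\le\dots\le\lambda_N$. To save computation, the iterates are projected onto the span $V_m$ of the first $m$ eigenvectors. With $P_m$ the orthogonal projection, the truncated Allen–Cahn scheme is

$$
\begin{cases}
v^k=u^k-dt\left(\frac1\epsilon W'(u^k)+\eta\Lambda(u^k-y)\right),\\
u^{k+1}=(I+dt\,\epsilon L)^{-1}P_mv^k .
\end{cases}\tag{1}
$$

Here $\Lambda$ is the indicator of the labeled vertices, $y$ holds the labels and satisfies $|y|\le1$, and $\eta\ge0$ is the fidelity strength.

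Luo and Bertozzi [11] showed that without $P_m$, the maximum principle gives a stepsize bound independent of the graph. With $P_m$ this principle fails. For general data $\|u^0\|_\infty\le1$ they proved energy decay when $dt=O(N^{-3/2})$, and constructed a weighted graph that requires $dt=O(N^{-1})$. They also argued heuristically that $N$ should not matter on graphs that approximate a continuum [11, §4.2], and left aside the effect of the truncation level [11, §6.1]. This suggests our question.

*On such graphs, does some maximum principle survive truncation, and how small must the stepsize be as $m$ grows?*

The closest results concern spectral methods for the Allen–Cahn PDE. Yang, Du and Zhang [15] found that the Fourier–Galerkin method preserves the natural $L^p$ bound only for $p=2$. Li [10] proved "effective" maximum principles, which hold up to a discretization error, and Wu and Yuan [14] extended them to spheres. These principles allow a constant stepsize, but they require a cutoff that is large in terms of the diffusion coefficient, so that diffusion strongly damps the discarded modes. On a graph of bounded degree with $\epsilon$ fixed, the spectrum is bounded, and raising $m$ does not produce such damping.

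We use no damping. We measure a function on the cycle by the norm of its Toeplitz matrix, which truncation does not change, and show that the cubic term has the right sign in this norm. Toeplitz matrices appear as spectral truncations of the circle in the work of Connes and van Suijlekom [4]. The idea of expanding an operator attached to a projected cubic term comes from the Hankel operator identity of Gérard and Grellier for the cubic Szegő equation [9].

The main contributions are as follows. The thresholds are stated for $\eta=0$ and fixed $\epsilon$.

- On cycles with $N\ge2m-1$, the scheme preserves the unit ball of the Toeplitz norm. With fidelity, it preserves a ball whose radius depends only on $\epsilon\eta$ (Proposition 1).
- On these cycles, the scheme converges for $dt\le c(\log m)^{-2}$ and can blow up for $dt\ge C(\log m)^{-2}$ (Propositions 2 and 5).
- Without fidelity, all its steady states are bounded by $\sqrt2$, for every $m$ and $\epsilon$ (Proposition 3).
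- On sufficiently fine periodic grids of dimension $d\ge3$, the threshold has order $m^{-(d-1)/d}$. For $d=2$ we obtain this order up to a logarithmic factor (Proposition 6).
- On arbitrary graphs, $dt=O(N^{-1})$ suffices, which closes the gap in [11] (Corollary 1).

Section 2 proves the maximum principle. Section 3 treats convergence and steady states. Section 4 constructs diverging orbits, and Section 5 treats grids. Two lemmas from harmonic analysis are proved in the Appendix.

The following notation is used throughout.

- $\langle f,g\rangle=N^{-1}\sum_x f(x)\overline{g(x)}$. All $L^p$ norms use this normalized measure, and $\|\cdot\|=\|\cdot\|_2$.
- $\tau=dt/\epsilon>0$, $\mu=\epsilon\eta$, $A=\epsilon^2L$ and $\alpha=\epsilon^2\lambda_m$.
- $R=(I+\tau A)^{-1}$. This is a stochastic matrix [11, Proposition 3].
- $\Phi(u)=u^3-u+\mu\Lambda(u-y)$, so that (1) reads $v^k=u^k-\tau\Phi(u^k)$ and $u^{k+1}=RP_mv^k$.
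- $E(u)=\frac12\langle Au,u\rangle+\langle W(u),1\rangle+\frac\mu2\langle\Lambda(u-y),u-y\rangle$ is the Ginzburg–Landau energy with fidelity, multiplied by $\epsilon/N$.
- $\tau$ is *stable* if, whenever $\|u^0\|_\infty\le1$, the energy $E(u^k)$ is nonincreasing for $k\ge1$ and $u^k$ converges to a critical point of $E|_{V_m}$.
- $\tau$ is *explosive* if $\|u^k\|\to\infty$ for some $u^0$ with $\|u^0\|_\infty\le1$.

## 2 Maximum Principle: Toeplitz Estimates

By *the cycle* we mean the cycle with unit weights and vertices $x\in(2\pi/N)\mathbb Z_N$, truncated at the level

$$m=2n+1,\qquad n\ge1,\qquad N>4n.$$

The function $e^{ijx}$ has eigenvalue $4\sin^2(\pi j/N)$. Hence $V_m$ is the space of real trigonometric polynomials of degree at most $n$. For a real function $f$, put $\hat f(j)=\langle f,e^{ijx}\rangle$, and let $\|f\|_T$ be the operator norm of the Hermitian Toeplitz matrix

$$T(f)=\big(\hat f(j-l)\big)_{0\le j,l\le n}.$$

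This section proves the following result.

**Proposition 1 (Toeplitz Maximum Principle)** *On the cycle, let $K=3+\log_2(n+1)$, and let $\rho\ge1$ solve $\rho^4-\rho^2=\mu^2$. Suppose that $\|u^0\|_\infty\le1$, or that $u^0\in V_m$ and $\|u^0\|_T\le\rho$. If*

$$\tau\le\frac1{5\rho^2K^2},\tag{2}$$

*then $\|u^k\|_T\le\rho$ and $\|u^k\|_\infty\le\rho K$ for all $k\ge0$.*

Without fidelity we have $\rho=1$, so the classical bound holds with no error term. The result is uniform in $N$, in the diffusion strength, and in the choice of labeled vertices.

### 2.1 The Toeplitz Norm

For an integer interval $I$, let $H_I$ be the complex span of $\{e^{ijx}:j\in I\}$. Write $H=H_{[0,n]}$, and let $\Pi$ be the orthogonal projection onto $H$. Then $T(f)$ is the matrix of the operator $q\mapsto\Pi(fq)$ on $H$. We use three elementary properties.

- **(T1)** $T(P_mf)=T(f)$ and $\|f\|_T\le\|f\|_\infty$.
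- **(T2)** $\|Rf\|_T\le\|f\|_T$. Indeed, $R$ is circulant and stochastic, so it is an average of rotations. Each rotation conjugates $T(f)$ by a unitary matrix.
- **(T3)** If $I$ contains at most $n+1$ integers and $q,q'\in H_I$, then $|\langle fq,q'\rangle|\le\|f\|_T\|q\|\|q'\|$. To see this, move $q$ and $q'$ into $H$ by multiplying both by the same exponential.

Thus neither truncation nor diffusion increases the Toeplitz norm. The next lemma converts this norm into a pointwise bound.

**Lemma 1** *If $u\in V_m$, then $\|u\|_\infty\le K\|u\|_T$.*

*Proof* Put $p=n+1$ and fix a point $x_0$. For integers $\ell\ge1$ and $c$ with $|c|+\ell\le p$, define the hat function $\omega_{c,\ell}(j)=(1-|j-c|/\ell)_+$. Choose an interval $I$ of $\ell$ integers such that $I$ and $I+c$ lie in $[0,n]$. Let $q$ and $q'$ be the sums of $\ell^{-1/2}e^{ij(x-x_0)}$ over $I$ and $I+c$. Then (T3) gives

$$\Big|\sum_j\omega_{c,\ell}(j)\hat u(j)e^{ijx_0}\Big|=|\langle uq,q'\rangle|\le\|u\|_T.\tag{3}$$

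Choose $b=2^J$ with $b\le p<2b$. We claim that on $|j|\le n$,

$$1=\frac pb\,\omega_{0,p}-\frac{p-b}b\,\omega_{0,p-b}+\frac12\sum_{\ell=1,2,4,\dots,b/2}\big(\omega_{p-\ell,\ell}+\omega_{\ell-p,\ell}\big),$$

where the second term is omitted if $p=b$. Let $s=p-|j|\ge1$. The first two terms add up to $\min(s/b,1)$. The $\ell$-th summand, including the factor $\frac12$, equals $\min(s/\ell,1)-\min(s/(2\ell),1)$. These telescope to $1-\min(s/b,1)$, which proves the claim.

The absolute values of the coefficients sum to $(2p-b)/b+J\le K$. The lemma now follows from (3). $\square$

*Remark:* For $c=0$ and $\ell=n+1$, the sum in (3) is the Fejér mean of $u$. So when $\eta=0$, Proposition 1 implies that the Fejér mean of every iterate takes its values in $[-1,1]$.

### 2.2 Proof of Boundedness

It remains to control the forward step. The key observation is that multiplication by $u$ pushes a function in $H$ out of both ends of the frequency interval $[0,n]$, and the two overflows are too far apart to interact.

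**Lemma 2 (Cubic Inequality)** *Let $u\in V_m$ and $\|u\|_T\le\rho$. On $H$, set $T=T(u)$, $S=\rho I-T$ and $Bq=uq-Tq$. Then for all $q\in H$,*

$$\langle u^3q,q\rangle\ge\langle T^3q,q\rangle+\rho\|Bq\|^2-2\|BSq\|\,\|Bq\|.\tag{4}$$

*Proof* Since $N>4n$, the exponentials with frequencies in $[-n,3n]$ are orthonormal. The frequencies of $uq$ lie in $[-n,2n]$, so

$$Bq=r_-+r_+,\qquad r_-\in H_{[-n,-1]},\quad r_+\in H_{[n+1,2n]}.$$

The frequencies of $ur_+$ lie in $[1,3n]$, and therefore $\langle ur_+,r_-\rangle=0$. Applying (T3) to each piece gives

$$\langle uBq,Bq\rangle=\langle ur_-,r_-\rangle+\langle ur_+,r_+\rangle\ge-\rho\|Bq\|^2 .$$

Now substitute $uq=Tq+Bq$ into $\langle u^3q,q\rangle=\langle u\cdot uq,uq\rangle$. Since $Bq\perp H$, we get

$$\langle u^3q,q\rangle=\langle T^3q,q\rangle+2\operatorname{Re}\langle BTq,Bq\rangle+\langle uBq,Bq\rangle .$$

Inserting $BTq=\rho Bq-BSq$ proves (4). $\square$

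In particular, if $q$ is a unit eigenvector of $T$ with eigenvalue $\rho$, then $\langle u^3q,q\rangle\ge\rho^3$. This replaces the evaluation of $u^3$ at a maximum point in the classical argument.

*Proof (Proposition 1)* Let $u\in V_m$ satisfy $\|u\|_T\le\rho$, and let $v=u-\tau\Phi(u)$. We first show that $\|v\|_T\le\rho$. Fix a unit vector $q\in H$ and set

$$\sigma=\langle Sq,q\rangle,\qquad s=\|Sq\|,\qquad b=\|Bq\|.$$

From $0\le S\le2\rho I$ we get $\sigma\ge0$ and $s^2\le2\rho\sigma$. Lemma 1 gives $\|BSq\|\le\|u\|_\infty s\le\rho Ks$.

On $[-\rho,\rho]$ we have $t^3-t\ge\rho^3-\rho-3\rho^2(\rho-t)$. Applying this to the spectrum of $T$ and using (4),

$$\langle(u^3-u)q,q\rangle\ge\rho^3-\rho-3\rho^2\sigma+\rho b^2-2\rho Ksb .$$

For the fidelity term, $y\le\rho$ and $(u-\rho)q=Bq-Sq$ give

$$\langle\Lambda(u-y)q,q\rangle\ge\langle(u-\rho)q,\Lambda q\rangle\ge-(b+s).$$

By Young's inequality,

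$$2\rho Ksb\le\frac\rho2b^2+2\rho K^2s^2,\qquad \mu(b+s)\le\frac\rho2(b^2+s^2)+\frac{\mu^2}\rho .$$

When we combine these estimates, the terms in $b^2$ cancel. The constant terms cancel by the definition of $\rho$. What remains is

$$\langle\Phi(u)q,q\rangle\ge-3\rho^2\sigma-\big(2K^2+\tfrac12\big)\rho s^2\ge-(4K^2+4)\rho^2\sigma\ge-5K^2\rho^2\sigma .$$

By (2),

$$\rho-\langle vq,q\rangle=\sigma+\tau\langle\Phi(u)q,q\rangle\ge0 .$$

Hence $T(v)\le\rho I$. Replacing $(u,y)$ by $(-u,-y)$ gives $T(v)\ge-\rho I$. By (T1) and (T2), the scheme therefore preserves the set $\{u\in V_m:\|u\|_T\le\rho\}$.

Suppose now that $\|u^0\|_\infty\le1$. Since $\mu\le\rho^2$, condition (2) implies $\tau(2+\mu)\le1$. At each vertex, the map $u^0\mapsto v^0$ is then nondecreasing on $[-1,1]$. Its value at $1$ is at most $1$, and its value at $-1$ is at least $-1$. So $\|v^0\|_\infty\le1$, and (T1) and (T2) give $\|u^1\|_T\le1$ with $u^1\in V_m$.

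In both cases, the pointwise bound follows from Lemma 1. $\square$

### 2.3 Extensions

*Paths.* Reflection identifies functions on a path with $N$ vertices with symmetric functions on a cycle with $2N$ vertices, and it intertwines the two Laplacians. The first $n+1$ eigenvectors of the path span the symmetric part of $V_{2n+1}$. So Proposition 1, and Propositions 2 and 3 below, hold on the path when $N>2n$.

*The Fourier–Galerkin method.* Replace the cycle by the circle, and $A$ by $-\nu^2\partial_{xx}$. Then $R$ is still an average of rotations, so the proof is unchanged. In particular, letting $\tau\to0$ shows that the solution of

$$u_t=\nu^2u_{xx}-P_m(u^3-u),\qquad u(0)=P_mg,\qquad\|g\|_\infty\le1,$$

satisfies $\|u(t)\|_T\le1$ for all $t\ge0$, all $m$ and all $\nu$.

Every finite Toeplitz matrix has a symbol on the circle whose supremum is at most an absolute constant times the norm of the matrix [2]. By M. Riesz's theorem on partial Fourier sums, it follows that $\|u(t)\|_{L^p}\le C_p$ for every $p<\infty$, uniformly in $t$, $m$ and $\nu$.

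## 3 Energy Method: Convergence and Steady States

We now turn the bound of Section 2 into convergence.

**Proposition 2 (Convergence on the Cycle)** *On the cycle, every $\tau$ satisfying (2) is stable.*

The proof uses a variant of the energy estimate in [11, Proposition 8], valid on any graph.

**Lemma 3** *Suppose $\tau(3M^2+\mu)\le1$. Let $u^k\in V_m$, $h=u^{k+1}-u^k$ and $u_t=u^k+th$, where $0\le t\le1$. If $\|u^k\|_\infty\le M$ and $\|u_t\|_\infty\le M$, then*

$$\frac d{dt}E(u_t)\le-\frac{1-t}\tau\|h\|^2.\tag{5}$$

*If $\|u^k\|_\infty\le M$ for all $k\ge1$, then $E(u^k)$ is nonincreasing for $k\ge1$, and $u^k$ converges to a critical point of $E|_{V_m}$.*

*Proof* The scheme gives $h/\tau=-Au^{k+1}-P_m\Phi(u^k)$. Hence

$$\frac d{dt}E(u_t)=-\frac{\|h\|^2}\tau-(1-t)\langle Ah,h\rangle+\langle\Phi(u_t)-\Phi(u^k),h\rangle .$$

The last term is at most $t(3M^2+\mu)\|h\|^2$, which proves (5).

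If all iterates are bounded by $M$, integration gives $E(u^k)-E(u^{k+1})\ge\|h\|^2/(2\tau)$. The gradient of $E|_{V_m}$ at $u^{k+1}$ is $-h/\tau+P_m(\Phi(u^{k+1})-\Phi(u^k))$. Its norm is at most $C\|h\|$, with $C$ independent of $k$. For a polynomial energy on a Euclidean space, a bounded sequence with these two properties converges to a critical point [1, Theorem 2.9]. $\square$

*Proof (Proposition 2)* By Proposition 1 we may take $M=\rho K$ in Lemma 3, because $3M^2+\mu\le4\rho^2K^2$. $\square$

### 3.1 A Uniform Bound for the Limit

The iterates can be as large as a multiple of $\log m$, as we will see in Section 4. Without fidelity, this growth is transient.

**Proposition 3 (Steady States)** *On the cycle with $\eta=0$, every critical point $u$ of $E|_{V_m}$ satisfies $\|u\|_\infty<\sqrt2$.*

*Proof* We have

$$\langle Au,\phi\rangle+\langle W'(u),\phi\rangle=0\qquad\text{for all }\phi\in V_m.\tag{6}$$

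The products in (6) have degree at most $4n<N$, so their averages over the vertices equal their averages over the circle. On $V_m$, the operator $A$ is the Fourier multiplier $a_j=4\epsilon^2\sin^2(\pi j/N)$. Thus (6) is invariant under all rotations of the circle. We may assume that $|u|$ attains its maximum over the circle at $0$.

Then $u'(0)=0$, so $u'=(1-e^{ix})\sum_{j=-n}^{n-1}z_je^{ijx}$ for some coefficients $z_j$. Set $z_{-n-1}=z_n=0$. The function

$$\phi(x)=u'(x)\cot(x/2)$$

belongs to $V_m$, and

$$ij\,\hat u(j)=z_j-z_{j-1},\qquad\hat\phi(j)=-i(z_j+z_{j-1}).$$

Let $b_j=a_j/j$ and $b_0=0$. This sequence increases on $[-n,n]$, because $\sin^2\theta/\theta$ increases on $[-\pi/4,\pi/4]$. Taking real parts in Parseval's formula gives

$$\langle Au,\phi\rangle=\sum_{j=-n}^nb_j\big(|z_j|^2-|z_{j-1}|^2\big)=\sum_{j=-n}^{n-1}(b_j-b_{j+1})|z_j|^2\le0 .$$

The function $W(u(x))-W(u(0))$ vanishes to second order at $0$. Integration by parts therefore gives

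$$\langle W'(u),\phi\rangle=\frac1{2\pi}\int_0^{2\pi}\frac{W(u(x))-W(u(0))}{2\sin^2(x/2)}\,dx .$$

Suppose $|u(0)|\ge\sqrt2$. Then $W(t)\le W(u(0))$ for $|t|\le|u(0)|$, so the integrand is nonpositive. By (6) it vanishes identically, and $u$ is constant. But the only constant critical points are $0$ and $\pm1$, a contradiction. $\square$

*Remark:* The same proof applies to the Fourier–Galerkin method, where $b_j=\nu^2j$. The bound cannot be lowered to $1$. For $a_n<1$, the function $\frac2{\sqrt3}\sqrt{1-a_n}\cos nx$ is a critical point, so the best constant lies between $2/\sqrt3$ and $\sqrt2$.

### 3.2 A Criterion for General Graphs

On other graphs we bound the iterates through the energy. This follows the strategy of [11, Proposition 13], with the $L^4$ norm in place of the $L^2$ norm.

**Proposition 4 ($L^4$ Criterion)** *On any graph, let $\eta=0$. Suppose that $\Gamma,Q\ge1$ satisfy $\|u\|_\infty\le\Gamma\|u\|_4$ on $V_m$, and $\|P_mg\|_4\le Q\|g\|_\infty$ for all $g$. Let*

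$$M=\Gamma\,(2Q^4+4\alpha+12)^{1/4}.$$

*Then every $\tau\le1/(3M^2)$ is stable.*

*Proof* Since $\tau\le\frac12$, we have $\|v^0\|_\infty\le1$. So $u^1=P_mRv^0$ satisfies $\|u^1\|\le1$ and $\|u^1\|_4\le Q$. We use the inequalities

$$\frac{t^4}8-\frac14\le W(t)\le\frac{t^4+1}4 .$$

The upper bound gives $E(u^1)\le E_1:=\alpha/2+(Q^4+1)/4$. The lower bound gives $\|u\|_\infty\le M$ for every $u\in V_m$ with $E(u)\le E_1+1$.

Suppose $k\ge1$ and $E(u^k)\le E_1$. By (5), the derivative of $E(u_t)$ is nonpositive wherever $E(u_t)\le E_1+1$. Hence $E(u^{k+1})\le E_1$. By induction all iterates are bounded by $M$, and Lemma 3 applies. $\square$

**Corollary 1** *On any graph with $\eta=0$, every $\tau\le c/N$ is stable, where $c>0$ depends only on an upper bound for $\alpha$.*

*Proof* We have $\|u\|_\infty^4\le N\|u\|_4^4$ and $\|u\|_4^4\le N\|u\|^4$, so we may take $\Gamma=Q=N^{1/4}$. $\square$

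The exponent matches the example in [11, Proposition 14]. On the cycle, however, the Dirichlet kernel shows that $\Gamma\ge cm^{1/4}$. There Proposition 4 cannot reach stepsizes above the order $m^{-1/2}$, which is far below (2).

## 4 Counter Examples for Larger Stepsizes

We show that the logarithm in (2) is necessary, including its exponent.

**Proposition 5 (Blow-up on the Cycle)** *Let $\eta=0$ and $\alpha\le\alpha_0$. There are constants $C$ and $m_0$, depending only on $\alpha_0$, such that on the cycle with $m\ge m_0$, every $\tau\ge C(\log m)^{-2}$ is explosive.*

The argument works in every dimension, so we set it up in general.

**Definition 1 (Periodic Grid)** The grid is the Cartesian product of $d$ cycles of length $D$, with unit weights and vertices $x\in(2\pi/D)\mathbb Z_D^d$. For an integer $n\ge1$, we truncate at

$$m=\#\{j\in\mathbb Z^d:|j|\le n\}.$$

We assume $D>4n$ if $d=1$, and $D>4n^2$ if $d\ge2$.

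On the grid, $\alpha\le4d\epsilon^2$. Moreover, $V_m$ consists of the real trigonometric polynomials with frequencies $|j|\le n$. To check this for $d\ge2$, note that the eigenvalue $\lambda(\xi)=\sum_l4\sin^2(\pi\xi_l/D)$ increases along rays in $[-D/2,D/2]^d$, and

$$|\xi|^2-\frac{\pi^2|\xi|^4}{3D^2}\le\Big(\frac D{2\pi}\Big)^2\lambda(\xi)\le|\xi|^2 .$$

When $|\xi|^2=n^2+1$, the left side exceeds $n^2$.

The idea is to regard each iterate as a polynomial in the amplitude of the data, and to follow only its leading coefficient. The next lemma controls that coefficient.

**Lemma 4** *On the grid, let $z\in V_m$ have nonnegative Fourier coefficients. Then so does $P_m(z^3)$, and*

$$P_m(z^3)(0)\ge\kappa\,z(0)^3,\qquad\kappa=(2^{d+1}+1)^{-3}.$$

*Proof* The first claim is clear. For the second, assume $z\ne0$. Let $X_1,X_2,\dots$ be independent random frequencies with law $\hat z(j)/z(0)$. Since $z^3=z^2\bar z$ and $D>4n$,

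$$P_m(z^3)(0)=z(0)^3\,\mathbb P\big(|X_1+X_2-X_3|\le n\big).$$

Lift $X_l$ to the point $Y_l=(X_l,\sqrt{n^2-|X_l|^2})$ on the sphere of radius $n$ in $\mathbb R^{d+1}$. Then

$$|X_1+X_2-X_3|^2\le|Y_1+Y_2-Y_3|^2=n^2+2(Y_1-Y_3)\cdot(Y_2-Y_3).$$

By the theorem of Danzer and Grünbaum [6], any $2^{d+1}+1$ distinct points of $\mathbb R^{d+1}$ include three that form an angle greater than $\pi/2$. Hence among $2^{d+1}+1$ samples there are distinct indices $a,b,c$ with $(Y_a-Y_c)\cdot(Y_b-Y_c)\le0$. This also holds if two samples coincide. A union bound over ordered triples shows that the probability above is at least $\kappa$. $\square$

**Lemma 5 (Blow-up Criterion)** *On the grid, let $\eta=0$. Let $g$ be real, with $\|g\|_\infty\le1$ and $\hat g(j)\ge0$ for $|j|\le n$. Put $\gamma=P_mg(0)$. Then $\tau$ is explosive if*

$$\frac\tau{1+\tau}\,\gamma^2>\frac{36}\kappa(1+\alpha)^3.\tag{7}$$

*Proof* We first find an escape radius. For $k\ge1$,

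$$\|P_mv^k\|\,\|u^k\|\ge-\langle v^k,u^k\rangle\ge\tau\|u^k\|^4-(1+\tau)\|u^k\|^2 .$$

Also $\|u^{k+1}\|\ge\|P_mv^k\|/(1+\tau\alpha)$. So there is an $r_0>0$ such that $\|u^k\|\ge r_0$ implies $\|u^{k+1}\|\ge2\|u^k\|$. It suffices to find an orbit that reaches norm $r_0$.

The odd map $t\mapsto t+\tau(t-t^3)$ takes the value $\frac12+\frac38\tau\ge\frac13(1+\tau)$ at $t=\frac12$. For each $\theta\in[-1,1]$ we can therefore choose $u^0$ with $\|u^0\|_\infty\le1$ and $v^0=\frac13(1+\tau)\theta g$. For $k\ge1$, the iterate $u^k$ is then a polynomial in $\theta$ of degree at most $3^{k-1}$. The coefficient of $\theta^{3^{k-1}}$ is $\pm z^k$, where

$$z^1=\tfrac13(1+\tau)RP_mg,\qquad z^{k+1}=\tau RP_m\big((z^k)^3\big).$$

On $V_m$, the Fourier multiplier of $R$ is at least $((1+\tau)(1+\alpha))^{-1}$. By Lemma 4, every $z^k$ has nonnegative coefficients, and

$$z^1(0)\ge\frac\gamma{3(1+\alpha)},\qquad z^{k+1}(0)\ge\beta z^k(0)^3,\qquad\beta=\frac{\kappa\tau}{(1+\tau)(1+\alpha)} .$$

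Condition (7) gives $\sqrt\beta\,z^1(0)>2$.

By Chebyshev's theorem, a monic polynomial of degree $p\ge1$ has maximum modulus at least $2^{1-p}$ on $[-1,1]$. Therefore

$$\max_{|\theta|\le1}|u^k(0)|\ge\beta^{-1/2}\Big(\frac{\sqrt\beta\,z^1(0)}2\Big)^{3^{k-1}}\longrightarrow\infty .$$

So $\|u^k\|\ge r_0$ for some $k$ and $\theta$, and that orbit diverges. $\square$

*Proof (Proposition 5)* We use Fejér's polynomial

$$g(x)=\frac12\sin((n+1)x)\sum_{l=1}^n\frac{\sin lx}l=\frac14\sum_{l=1}^n\frac{\cos(n+1-l)x-\cos(n+1+l)x}l .$$

The classical bound $|\sum_{l\le n}l^{-1}\sin lx|\le2$ gives $\|g\|_\infty\le1$. The projection $P_m$ removes exactly the cosines with negative coefficients. Thus $\hat g(j)\ge0$ for $|j|\le n$, and $\gamma\ge\frac14\log(n+1)$. Since $\tau/(1+\tau)\ge\frac12\min(\tau,1)$, condition (7) holds when $C$ and $m_0$ are large enough. $\square$

*Remark:* Choosing $u^0$ so that $v^0=g$ gives $u^1(0)\ge\gamma/(1+\tau\alpha)$. So the pointwise bound in Proposition 1 also has the correct order.

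## 5 Results for Higher Dimensional Grids

In higher dimensions the cost of truncation is a power of $m$. Note that $m$ is comparable to $n^d$, so $n^{1-d}$ is comparable to $m^{-(d-1)/d}$.

**Proposition 6 (Threshold on Grids)** *Let $d\ge2$, $\eta=0$ and $\alpha\le\alpha_0$. There are positive constants $c$, $C$ and $n_0$, depending only on $d$ and $\alpha_0$, such that on the grid with $n\ge n_0$:*

1. *Every $\tau\ge Cn^{1-d}$ is explosive.*
2. *If $d\ge3$, every $\tau\le cn^{1-d}$ is stable.*
3. *If $d=2$, every $\tau\le cn^{-1}(\log n)^{-5/2}$ is stable.*

We need two linear estimates. Both follow from standard methods for spherical Fourier sums, and are proved in the Appendix.

**Lemma 6** *For $d\ge2$ and $n\ge6d$, there is a real function $g$ on the grid with $\|g\|_\infty\le1$, $\hat g(j)\ge0$ for $|j|\le n$, and $P_mg(0)\ge c_dn^{(d-1)/2}$.*

**Lemma 7** *For $n\ge2$ we have $\|P_mg\|_4\le Q\|g\|_\infty$ on the grid, where $Q=C_dn^{(d-2)/4}$ if $d\ge3$, and $Q=C(\log n)^{5/4}$ if $d=2$.*

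*Proof (Proposition 6)* Part 1 follows from Lemmas 5 and 6.

If $u\in V_m$, then $u^2$ has at most $(4n+1)^d$ frequencies. Cauchy–Schwarz gives $\|u^2\|_\infty\le(4n+1)^{d/2}\|u^2\|$, so we may take $\Gamma=(4n+1)^{d/4}$ in Proposition 4. By Lemma 7, $M^2\le Cn^{d-1}$ for $d\ge3$, and $M^2\le Cn(\log n)^{5/2}$ for $d=2$. This proves parts 2 and 3. $\square$

## 6 Discussion

On cycles and paths, the maximum principle survives spectral truncation exactly, once the values of a function are replaced by the eigenvalues of its Toeplitz matrix. On cycles and grids the admissible stepsize is bounded below independently of $N$, as the heuristic in [11] predicts. It still tends to zero as more eigenvectors are kept.

The thresholds have a common description. Let $\mathcal L_m=\|P_m\|_{L^\infty\to L^\infty}$ be the Lebesgue constant. Our estimates give $\gamma\le\mathcal L_m\le K$ on the cycle, and $\gamma\le\mathcal L_m\le\Gamma Q$ on grids. So for $\eta=0$, bounded $\alpha$ and $d\ne2$, the transition from convergence to blow-up occurs at $\tau\asymp\mathcal L_m^{-2}$.

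Several questions remain. We have not removed the logarithmic gap for $d=2$, nor found the best constant in Proposition 3. Lemma 2 uses the fact that the two ends of a frequency interval are far apart, and we do not know an analogue for square truncation in higher dimensions. Finally, our diverging orbits start from special data, and random data may allow larger stepsizes.

## 7 Appendix

Constants in this section depend only on $d$.

*Proof (Lemma 6)* Choose a smooth real function $\Psi$, supported in $[-3d,2]$, such that $\psi=\Psi^{(d)}$ is nonnegative on $(-\infty,0]$ and at least $1$ on $[-2d,0]$. Such a function is obtained by integrating a nonnegative bump $d$ times and cutting off on $[1,2]$. Define

$$G(x)=\int_{\mathbb R^d}\psi(|\xi|-n)e^{ix\cdot\xi}\,d\xi=\int_0^\infty\psi(r-n)\,r^{d-1}\,\Omega(r|x|)\,dr,$$

where $\Omega(|x|)$ is the Fourier transform of surface measure on the unit sphere. By stationary phase [13, §1.2],

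$$\Omega(t)=e^{it}a_+(t)+e^{-it}a_-(t),\qquad|a_\pm^{(l)}(t)|\le C_l(1+t)^{-(d-1)/2-l}.$$

For $|x|\le1$, we integrate by parts to remove the $d$ derivatives from $\Psi$. This gives

$$|G(x)|\le Cn^{d-1}(|x|+1/n)^d(1+n|x|)^{-(d-1)/2}\le Cn^{(d-1)/2}.$$

For $|x|\ge1$, integrating by parts $d+1$ times against $e^{\pm ir|x|}$ gives $|G(x)|\le Cn^{(d-1)/2}|x|^{-d-1}$. By Poisson summation, the function

$$g_0(x)=\sum_{j\in\mathbb Z^d}\psi(|j|-n)e^{ij\cdot x}=\sum_{l\in\mathbb Z^d}G(x+2\pi l)$$

is bounded by $C_0n^{(d-1)/2}$.

Since $D>4n$, restriction to the grid does not change the coefficients with $|j|\le n$. These are nonnegative, and they are at least $1$ when $n-2d\le|j|\le n$. The unit cubes centered at the latter points cover the shell $n-3d/2\le|\xi|\le n-d/2$. Hence $P_mg_0(0)\ge cn^{d-1}$. We take $g=g_0/(C_0n^{(d-1)/2})$. $\square$

*Proof (Lemma 7)* We first pass to the torus $\mathbb T^d$. Let $F_\ell\ge0$ be the Fejér kernel with coefficients $(1-|j|/\ell)_+$. Put $\mathcal V(x)=\prod_{l=1}^d(2F_{2n}-F_n)(x_l)$ and

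$$\tilde g(x)=N^{-1}\sum_{x'}g(x')\mathcal V(x-x'),$$

where $x'$ runs over the grid. Both $F_n$ and $F_{2n}$ have average $1$ over any $D$ equally spaced points, so $\|\tilde g\|_\infty\le3^d\|g\|_\infty$. The coefficients of $g$ and $\tilde g$ agree for $|j|\le n$. On $V_m$, the $L^4$ norms over the grid and over the torus agree because $D>4n$. It therefore suffices to bound the multiplier $1_{|j|\le n}$ from $L^\infty(\mathbb T^d)$ to $L^4(\mathbb T^d)$.

*Case 1 ($d\ge3$).* Sogge's spectral cluster estimate [12] gives

$$\|f\|_4\le C(1+l)^{(d-2)/4}\|f\|$$

whenever the frequencies of $f$ satisfy $l\le|j|<l+1$. We combine it with the localization argument of [8].

Choose an even Schwartz function $\chi$ on $\mathbb R$ with integral $1$ and Fourier transform supported in $[-1,1]$. Let $s_w=1_{[-n,n]}*w^{-1}\chi(\cdot/w)$. By finite propagation speed for the wave equation, the kernel of $s_w(\sqrt{-\Delta})$ is supported within distance $1/w$ of the diagonal. Let $w_*\in[n,2n)$ be a power of two, and write

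$$1_{[-n,n]}=(1_{[-n,n]}-s_1)+\sum_{w=1,2,4,\dots,w_*/2}(s_w-s_{2w})+s_{w_*}.$$

Assign the scales $1$, $w$ and $w_*$ to these pieces. A piece $F$ of scale $w$ satisfies $|F(r)|\le C(1+|r-n|/w)^{-d}$ for $r\ge0$. Its kernel is supported within distance $C/w$ of the diagonal, which is automatic for the first piece. The cluster estimate and Cauchy–Schwarz give

$$\|F(\sqrt{-\Delta})f\|_4\le C\Big(\sum_{l\ge0}(1+l)^{(d-2)/2}\sup_{[l,l+1]}|F|^2\Big)^{1/2}\|f\|\le Cn^{(d-2)/4}w^{1/2}\|f\| .$$

Let $\|f\|_\infty\le1$, and split $f$ over $w^d$ cubes of side $2\pi/w$. Each part has $L^2$ norm at most $w^{-d/2}$, and the images of the parts have supports with bounded overlap. Hence

$$\|F(\sqrt{-\Delta})f\|_4^4\le Cw^d\,n^{d-2}w^2\,w^{-2d}=C(n/w)^{d-2}.$$

Taking fourth roots and summing over the dyadic scales proves the claim.

*Case 2 ($d=2$).* We use two results. By Córdoba's theorem [5], for fixed $\varphi\in C_c^\infty(\mathbb R)$ the multiplier $\varphi((1-|\xi|)/\delta)$ has norm $O(|\log\delta|^{1/4})$ on $L^4(\mathbb R^2)$ as $\delta\to0$. By de Leeuw's theorem [7], a continuous multiplier of $L^4(\mathbb R^2)$ restricts to a multiplier of $L^4(\mathbb T^2)$ with no larger norm.

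Let $\zeta$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set

$$\sigma_\delta(\xi)=\zeta\Big(\delta^{-1}\big(1-|\xi|/\sqrt{n^2+1}\,\big)\Big).$$

If $\delta\le1/(4n^2)$, then $\sigma_\delta(j)=1_{|j|\le n}$ on $\mathbb Z^2$. The multiplier $\sigma_{1/4}$ is a dilate of a fixed test function, so its norm is bounded. Each difference $\sigma_\delta-\sigma_{2\delta}$ is a dilate of Córdoba's multiplier with $\varphi(t)=\zeta(t)-\zeta(t/2)$. Summing $O(\log n)$ dyadic differences gives the bound $C(\log n)^{5/4}$ on $L^4(\mathbb T^2)$, and hence from $L^\infty$ to $L^4$. $\square$
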